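\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Greedy expansions with the optimal rate\\ in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy expansion minimizes a convex function by adding one term from a dictionary at each iteration, without rescaling the sum already built. For functions with modulus of smoothness of power type $q\in(1,2]$ and a search with weakness $t$, Temlyakov obtained expansions with prescribed coefficients and error $O(m^{-r})$ for every $r<t(q-1)/(t+q)$. Under the same assumptions we obtain the rate $O(m^{1-q})$, which is optimal even for arbitrary $m$-term approximants. One sequence of coefficients serves all spaces, dictionaries and functions. With adaptive coefficients we attain the best worst-case $m$-term error up to a factor depending only on $t$. The improvement comes from steps that return to an earlier element with the opposite sign. Such steps also accelerate the original Gradient Greedy Algorithm: with weakness $t$ it has a realization with exponent $(q-1)/(1+tq)$. This exponent is sharp, for all choices of coefficients, when new elements are found by exact search.
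\end{abstract}

\section{Introduction}

This paper continues the study of greedy expansions in convex optimization begun by Temlyakov \cite{T}. Let $E$ be a Fr\'echet differentiable convex function on a real Banach space $X$. Let $\D$ be a symmetric dictionary, that is, a subset of the unit ball with $\D=-\D$ and dense span. We look for approximate solutions of the problem $\inf_xE(x)$ in the form of an {\it expansion}
\begin{equation}\label{exp}
G_0:=0,\qquad G_m:=G_{m-1}+c_m\ff_m,\qquad \ff_m\in\D,\quad c_m>0.
\end{equation}
As in \cite{T}, an element may occur in (\ref{exp}) many times and with either sign.

We assume that $E$ is bounded below. This follows from the assumption in \cite{T} that the level sets are bounded. Let $A_1(\D)$ be the closed convex hull of $\D$, and put
$$
D_C:=\{x:E(x)\le E(0)+C\},\qquad D:=D_0,
$$
$$
E_\D(x):=\sup_{g\in\D}\<-E'(x),g\>,\qquad E^*_M:=\inf_{x/M\in A_1(\D)}E(x),\quad M>0.
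$$
The modulus of smoothness of $E$ on a set $S$ is
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\,\|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr).
$$
It is nondecreasing in $u\ge0$. Since $E(x-cg)\ge E(x)-c\<E'(x),g\>$, we have (see \cite[Lemma 1.1]{T})
\begin{equation}\label{sm}
E(x+cg)\le E(x)+c\<E'(x),g\>+2\rho(E,S,c),\qquad x\in S,\ g\in\D,\ c>0.
\end{equation}
Throughout, $q\in(1,2]$, $p:=q/(q-1)$ and $t\in(0,1]$.

We first recall what is known. The expansion (\ref{exp}) is a {\it Gradient Based Expansion with weakness $t$} if
\begin{equation}\label{weak}
\<-E'(G_{m-1}),\ff_m\>\ge tE_\D(G_{m-1}),\qquad m=1,2,\dots.
\end{equation}
When $\C=\{c_m\}$ is fixed in advance, this is the Gradient Greedy Algorithm GGA$(t,\C)$. The main rate estimate of \cite{T} is the following.

\begin{Theorem}[{\cite[Theorem 4.1]{T}}]\label{old}
Let $\rho(E,D_2,u)\le\gamma u^q$ and $c_k=ck^{-s}$, where $s=(t+1)/(t+q)$ and $\gamma c^q\sum_kk^{-sq}\le1$. Then the GGA$(t,\C)$ satisfies, for every $M>0$,
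$$
E(G_m)-E^*_M\le Cm^{-r},\qquad 0<r<\frac{t(q-1)}{t+q},
$$
with $C$ independent of $m$.
\end{Theorem}

For adaptive coefficients, Theorem 5.3 of \cite{T} gives the exponent above with $t$ replaced by $t(1-b)$, $b\in(0,1)$. All these exponents are below $(q-1)/(q+1)$. The exponent $q-1$ is reached in \cite{T} only when $\D$ is the whole unit sphere. For general dictionaries it is reached by algorithms that rescale or recompute the approximant, and so are not of the form (\ref{exp}); see Temlyakov \cite{Ta} and Gao and Petrova \cite{GP}. The $O(1/m)$ bound for matching pursuit in \cite{Lo} requires the whole level set to lie in a multiple of $A_1(\D)$, which may fail in infinite dimension.

There is a similar gap for the expansion of a given $f\in A_1(\D)$. In a Banach space with modulus of smoothness $\rho(u)\le\gamma u^q$, the known exponent for $\|f-G_m\|$ for the Dual Greedy Algorithm is $\frac{t(1-b)}{p(1+t(1-b))}<\frac1{2p}$; see \cite[Theorem 1.2]{T} and the recent refinement \cite{ST}. The optimal $m$-term exponent is $1/p$. In Hilbert space the exponent of the Pure Greedy Algorithm is about $0.182$ \cite{KS}. The closest predecessor of our results is the recursive greedy algorithm of Livshits \cite{L}, which revisits earlier elements and has the optimal rate in the power scale for approximation in Hilbert space.

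We now describe our algorithms. Iteration $m$ makes one search in the dictionary, of the same kind as in \cite{T}. It finds $\psi_m\in\D$ with
\begin{equation}\label{search}
v_m:=\<-E'(G_{m-1}),\psi_m\>\ge tE_\D(G_{m-1}).
\end{equation}
For $t=1$ we assume that $\psi_m$ exists. We also store weights $w_m(g)$, $g\in\D$, with $w_0=0$ and
$$
G_m=\sum_gw_m(g)g,\qquad W_m:=\sum_gw_m(g).
$$
Put
$$
h_m:=\min\{\<-E'(G_{m-1}),g\>:\ w_{m-1}(g)>0\},\qquad \min\emptyset:=+\infty.
$$
This minimum is over fewer than $m$ stored elements. A {\it forward step} takes $\ff_m:=\psi_m$ and adds $c_m$ to the weight of $\psi_m$. A {\it backward step} takes $\ff_m:=-g$, where $g$ attains the minimum $h_m$, and subtracts $c_m$ from the weight of $g$.

Call $\{c_k\}$ {\it divisible} if every ratio $c_k/c_{k+1}$ is an integer. Then each $w_{m-1}(g)$ is an integer multiple of $c_m$, so the weights stay nonnegative. The following lemma is the basis of our upper bounds.

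\begin{Lemma}\label{key}
Let the weights $w_{m-1}$ be nonnegative and let $L:=M/t$. For every real $\kappa\le h_m$,
$$
E(G_{m-1})-E^*_M\le Lv_m-\kappa W_{m-1}.
$$
\end{Lemma}
\begin{proof}
Write $G:=G_{m-1}$ and let $f/M\in A_1(\D)$. By convexity,
$$
E(G)-E(f)\le\<-E'(G),f\>-\<-E'(G),G\>\le ME_\D(G)-\kappa W_{m-1}.
$$
Now use (\ref{search}) and take the supremum over $f$.
\end{proof}

{\bf Backward Greedy Algorithm (BGA$(t,\theta,\C)$).} Let $\theta\in(0,1]$ and let $\C$ be divisible. Iteration $m\ge1$ is as follows.

(1) Find $\psi_m$ satisfying (\ref{search}).

(2) Make a backward step if $h_m\le-\theta v_m$, and a forward step otherwise.

\smallskip
In both cases $\<-E'(G_{m-1}),\ff_m\>\ge\theta v_m$. Hence the BGA$(t,\theta,\C)$ is a realization of the GGA$(\theta t,\C)$. The next algorithm also permits backward steps that go slightly uphill, so it need not satisfy (\ref{weak}).

\smallskip
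{\bf Threshold Backward Greedy Algorithm (TBGA$(t)$).} Iteration $m\ge1$ is as follows.

(1) Find $\psi_m$ satisfying (\ref{search}). If $v_m=0$, then $G_{m-1}$ minimizes $E$; stop and put $G_k:=G_{m-1}$ for $k\ge m$. If $m=1$, put $\lambda_0:=v_1$ and let $c_0$ be the first of the numbers $1,2,4,\dots$ with $E(c_0\psi_1)>E(0)-\frac78c_0v_1$.

(2) Let $\lambda_m$ be the first $\lambda$ among $\lambda_{m-1},\lambda_{m-1}/2,\lambda_{m-1}/4,\dots$ such that
$$
h_m<\lambda/2\qquad\text{or}\qquad v_m\ge3\lambda/2.
$$
The step is backward if $h_m<\lambda_m/2$, and forward otherwise. This defines $\ff_m$.

(3) Make this step, with $c_m$ the first $c$ among $c_{m-1},c_{m-1}/2,c_{m-1}/4,\dots$ such that
\begin{equation}\label{test}
E(G_{m-1}+c\ff_m)\le E(G_{m-1})+c\<E'(G_{m-1}),\ff_m\>+c\lambda_m/4.
\end{equation}

The number $c_0$ exists because $E$ is bounded below, $\lambda_m$ exists because $v_m>0$, and $c_m$ exists by differentiability. The $c_m$ are nonincreasing powers of two, hence divisible. The algorithm does not use $q$, $\gamma$ or $M$.

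Our results are the following. They are stated here for modulus of smoothness at most $\gamma u^q$.
\begin{itemize}
\item The BGA$(t,\theta,\C)$ has exponent $(q-1)/(1+\theta q)$ for every $t$ (Section 2).
\item This exponent is sharp in a natural class of Gradient Based Expansions. The exponent in Theorem \ref{old} is sharp for the worst realization, so any improvement of it has to specify or change the selection of $\ff_m$ (Section 3).
\item The TBGA$(t)$ satisfies $E(G_m)-E^*_M\le\frac12\gamma(48M/t)^qm^{1-q}$ for all $m$ and $M$. The order $\gamma M^qm^{1-q}$ is optimal (Section 4).
\item The rate $m^{1-q}$ is attained, for all $M$, with one prescribed sequence of coefficients that depends on nothing (Section 5).
\end{itemize}
For $q=2$ and $t=1$, the last result replaces the exponents $r<1/3$ of Theorem \ref{old} by $r=1$.

Backward steps have a long history. Besides \cite{L}, they appear as Wolfe's away steps (see \cite{GM}) and in Zhang's forward--backward algorithm \cite{Z}. The TBGA is modelled on the Boosted Lasso of Zhao and Yu \cite{ZY}, which decreases $E+\lambda W$ with a fixed step size while lowering $\lambda$, in order to follow the Lasso path. Garber and Meshi \cite{GMe} used powers of two to keep the steps of a conditional gradient method feasible. Our contribution is the rules above, their rates for arbitrary dictionaries, and the lower bounds.

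\section{Rate of convergence of the BGA$(t,\theta,\C)$}

We begin with an estimate for general coefficients. Multiplying the error by a power of the accumulated coefficients is a device from \cite[Section 5]{T}.

\begin{Lemma}\label{L2}
Let $\rho(E,D_2,u)\le\mu(u)$, and let $\C$ be divisible with $\sum_k\mu(c_k)\le1$. Put $A_k:=\sum_{j\le k}c_j$, $L:=M/t$ and $\Delta:=E(0)-E^*_M$. Then the BGA$(t,\theta,\C)$ satisfies
$$
E(G_m)-E^*_M\le\Bigl(L+\frac{\theta A_m}2\Bigr)^{-1/\theta}
\Bigl(L^{1/\theta}\Delta+2\sum_{k=1}^m(L+\theta A_k)^{1/\theta}\mu(c_k)\Bigr).
$$
\end{Lemma}
\begin{proof}
Every step has $\<E'(G_{m-1}),\ff_m\>\le0$. If $G_{m-1}\in D_2$, then (\ref{sm}) gives
\begin{equation}\label{2.1}
E(G_m)\le E(G_{m-1})+2\mu(c_m).
\end{equation}
By induction, all $G_m$ lie in $D_2$.

Let $P_m$ be the sum of the coefficients of the forward steps among the first $m$ steps. Since $0\le W_m=2P_m-A_m$, we have
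\begin{equation}\label{2.2}
A_m/2\le P_m\le A_m,\qquad W_m\le P_m.
\end{equation}
Put $a_m:=\max(E(G_m)-E^*_M,0)$ and $Z_m:=(L+\theta P_m)^{1/\theta}$. We claim that
\begin{equation}\label{2.3}
Z_ma_m\le Z_{m-1}a_{m-1}+2Z_m\mu(c_m).
\end{equation}
For a backward step $Z_m=Z_{m-1}$, and (\ref{2.3}) follows from (\ref{2.1}). For a forward step, Lemma \ref{key} with $\kappa=-\theta v_m$ gives $a_{m-1}\le(L+\theta P_{m-1})v_m$. With $x:=c_m/(L+\theta P_{m-1})$ we get from (\ref{sm})
$$
E(G_m)-E^*_M\le a_{m-1}-c_mv_m+2\mu(c_m)\le(1-x)a_{m-1}+2\mu(c_m).
$$
Since $1-x\le(1+\theta x)^{-1/\theta}=Z_{m-1}/Z_m$, this proves (\ref{2.3}). It remains to sum (\ref{2.3}) and apply (\ref{2.2}).
\end{proof}

For $\theta>0$ denote
$$
r(\theta):=\frac{q-1}{1+\theta q}.
$$

\begin{Theorem}\label{T2}
Let $\rho(E,D_2,u)\le\gamma u^q$ and $t,\theta\in(0,1]$. Put $s:=(1+\theta)/(1+\theta q)$ and $c_k:=c\,2^{-\lceil s\log_2k\rceil}$, where $\gamma c^q\sum_kk^{-sq}=1$. Then for every $M>0$ the BGA$(t,\theta,\C)$ satisfies
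$$
E(G_m)-E^*_M\le C(\theta,q,\gamma,M/t)\,\bigl(E(0)-E^*_M+\ln(m+1)\bigr)\,m^{-r(\theta)}.
$$
\end{Theorem}
\begin{proof}
With $r:=r(\theta)$ we have $1-s=\theta r$ and $sq=1+r$. The sequence $\C$ is divisible, and $ck^{-s}/2\le c_k\le ck^{-s}$. Therefore $A_k\asymp k^{\theta r}$ and $\gamma c_k^q\le\gamma c^qk^{-1-r}$. In Lemma \ref{L2} the first factor is $O(m^{-r})$, and the $k$th term of the sum is $O(1/k)$.
\end{proof}

The limiting exponent in Theorem \ref{old} is $r(1/t)$. Taking $\theta=1$ gives a realization of the GGA$(t,\C)$ with exponent $r(1)$, using only a search with weakness $t$. If exact search is available, the BGA$(1,t,\C)$ is a realization of the GGA$(t,\C)$ with exponent $r(t)$. For $q=2$ and $t=1/2$ these three exponents are $1/5$, $1/3$ and $1/2$.

\section{Lower bounds for Gradient Based Expansions}

Call $\ff_m$ {\it new} if it differs from $\pm\ff_k$ for all $k<m$. An expansion has {\it exact search} if every new $\ff_m$ satisfies $\<-E'(G_{m-1}),\ff_m\>=E_\D(G_{m-1})$. The BGA$(1,t,\C)$ is a Gradient Based Expansion with weakness $t$ and exact search.

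\begin{Theorem}\label{T3}
In each of the following cases there are a Hilbert space $H$, a dictionary $\D$, a number $c>0$ and a Fr\'echet differentiable convex function $E\ge0$ that vanishes at an element of $\D$, satisfies $\rho(E,H,u)\le u^q/q$, and has the stated property.

{\rm(a)} Let $r>r(t)$. Every Gradient Based Expansion with weakness $t$ and exact search, with arbitrary positive coefficients, satisfies $E(G_m)\ge c(m+1)^{-r}$ for all $m$.

{\rm(b)} Let $r>r(1/t)$. For every positive sequence $\C$, some realization of the GGA$(t,\C)$ satisfies $E(G_m)\ge c(m+1)^{-r}$ for all $m$.
\end{Theorem}

Both parts come from one example. It is a smoothed maximum of affine functions that reveals one direction at a time, a standard scheme in lower complexity bounds (see \cite{GN}).

\begin{Lemma}\label{L3}
Let $\sigma>0$, $\beta\in(0,1)$ and $r>r(\sigma)$. There are a Hilbert space $H$, a dictionary $\D=\{\pm d_j\}_{j\ge0}$, a number $c>0$ and a Fr\'echet differentiable convex $E\ge0$ with $E(d_0)=0$ and $\rho(E,H,u)\le u^q/q$, such that the following holds with $\D^+:=\{d_j\}_{j\ge1}$.

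{\rm(i)} If $x$ is a finite nonnegative combination of elements of $\D^+$, then there is $Y>0$ such that
$$
\max_{g\in\D^+}\<-E'(x),g\>\ge\beta Y,\qquad \sup_{g\in\D\setminus\D^+}\<-E'(x),g\>\le\sigma Y,
$$
and the maximum is attained.

{\rm(ii)} If all $\ff_m$ in (\ref{exp}) belong to $\D^+$, and each new $\ff_m$ maximizes $\<-E'(G_{m-1}),\cdot\>$ over $\D^+$, then $E(G_m)\ge c(m+1)^{-r}$ for all $m$.
\end{Lemma}

\begin{proof}
Put $\alpha:=(1+\sigma)r$ and $\nu:=\sigma r$. Since $(1+\sigma)r(\sigma)<1$, we may decrease $r$ and assume that $\nu<\alpha<1$. The condition $r>r(\sigma)$ is equivalent to $\alpha(p-1)+\nu>1$. Fix $\eta>0$ with
\begin{equation}\label{eta}
2\eta<\alpha,\qquad (2\eta-\alpha)p\le-\alpha+\nu-1-\eta.
\end{equation}
Let $s_k:=\e k^{-\alpha}$, with a small $\e>0$ to be chosen later. Constants $C$ do not depend on $\e$.

\smallskip
{\it Step 1. The dictionary.} Take an orthonormal system consisting of $e_0$, $\xi$ and $\xi_I$, where $I$ runs over the dyadic sets $\{i2^l+1,\dots,(i+1)2^l\}$, $i,l\ge0$. As in the proof of the Rademacher--Menshov theorem, let $\mathcal I_k$ be the partition of $\{1,\dots,k-1\}$ into dyadic sets of distinct sizes. For $j,k\ge1$ define
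$$
e_j:=\kappa\Bigl(\xi+\sum_{I\ni j}|I|^{-\eta}\xi_I\Bigr),\qquad
u_k:=\sigma e_0+\frac1\kappa\Bigl(\xi-(1+\sigma)\sum_{I\in\mathcal I_k}|I|^\eta\xi_I\Bigr),
$$
where $\kappa=\kappa(\eta)>0$ makes $\|e_j\|=1$. Then
\begin{equation}\label{uk}
\|u_k\|\le Ck^\eta,\qquad\<u_k,e_0\>=\sigma,\qquad
\<u_k,e_j\>=\begin{cases}-\sigma,&1\le j<k,\\1,&j\ge k.\end{cases}
\end{equation}
Let $H$ be the closed span of $\{e_j\}_{j\ge0}$. Replace $u_k$ by its orthogonal projection onto $H$; this preserves (\ref{uk}). Put
$$
d_0:=e_0,\qquad d_j:=\beta_je_j,\qquad\beta_j:=\beta+(1-\beta)j^{-\eta},\quad j\ge1.
$$

{\it Step 2. The function.} The set
$$
Q:=\Bigl\{\sum_{k\ge1}y_ku_k:\ y_k\ge0,\ \sum_{k\ge1}y_k/s_k\le1\Bigr\}
$$
is convex, and it is compact because $s_k\|u_k\|\to0$. Define
$$
E(x):=\max_{F\in Q}\Bigl(\<F,e_0-x\>-\frac1p\|F\|^p\Bigr).
$$
Clearly $E$ is convex, $E\ge0$ and $E(e_0)=0$. For a given $x$, let $F$ be the maximizer and $z:=\|F\|^{p-2}F$. The optimality condition is
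\begin{equation}\label{opt}
\<F'-F,e_0-x-z\>\le0,\qquad F'\in Q.
\end{equation}
We have $E(x)=\<F,e_0-x-z\>+\|z\|^q/q$. Using (\ref{opt}) and Young's inequality $\<F',z-h\>-\|F'\|^p/p\le\|z-h\|^q/q$, we obtain
$$
-\<F,h\>\le E(x+h)-E(x)\le\frac1q\bigl(\|z-h\|^q-\|z\|^q\bigr).
$$
The gradient of $\|\cdot\|^q/q$ at $z$ is $F$. Hence $E$ is Fr\'echet differentiable and $-E'(x)=F$. By the parallelogram law and $q\le2$,
\begin{equation}\label{par}
\|z+h\|^q+\|z-h\|^q\le2(\|z\|^2+\|h\|^2)^{q/2}\le2\|z\|^q+2\|h\|^q.
\end{equation}
Thus $\rho(E,H,u)\le u^q/q$.

\smallskip
{\it Step 3. Proof of {\rm(i)}.} Let $x=\sum_{j=1}^nx_je_j$ with $n\ge0$ and $x_j\ge0$. Put $B(x):=1+\sum_jx_j$. By (\ref{uk}),
\begin{equation}\label{lk}
\ell_k(x):=\<s_ku_k,e_0-x\>=s_k\Bigl(\sigma B(x)-(1+\sigma)\sum_{j\ge k}x_j\Bigr).
\end{equation}
Since $\ell_{n+1}(x)>0$, testing with a small multiple of $u_{n+1}$ shows that $E(x)>0$, so $F\ne0$. Fix a representation $F=\sum_ky_ku_k$ as in the definition of $Q$, and put $Y:=\sum_ky_k>0$. Then $\<F,e_0\>=\sigma Y$ and, for $j\ge1$,
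\begin{equation}\label{Fe}
\<F,e_j\>=Y-(1+\sigma)\sum_{k>j}y_k\in[-\sigma Y,Y],\qquad\sum_{k>j}y_k\le s_{j+1}.
\end{equation}
This gives the second inequality in (i). Further, $\<F,d_j\>\to\beta Y$, and $\<F,d_j\>>\beta Y$ for large $j$ because $\eta<\alpha$. So the maximum over $\D^+$ is attained and exceeds $\beta Y$.

\smallskip
{\it Step 4. A maximizer outside the support.} In the setting of Step 3, suppose that the maximum is attained at $d_i$ with $i>n$ and $i\ge2$. We prove that
\begin{equation}\label{cmp}
\ell_k(x)-\ell_i(x)\le\delta s_{n+1}(n+1)^{\nu-1-\eta},\qquad k\ge\max(n,1),
\end{equation}
where $\delta:=C\e^{p-1}$. For $j:=\lfloor i/2\rfloor$, (\ref{Fe}) gives
$$
\beta_iY\ge\<F,d_i\>\ge\<F,d_j\>\ge\beta_jY-(1+\sigma)s_{j+1}.
$$
As $\beta_j-\beta_i\ge(1-\beta)(2^\eta-1)i^{-\eta}$, it follows that $Y\le C\e i^{\eta-\alpha}$. Hence
$$
\|F\|\le Y\max_{k\le i}\|u_k\|+\sup_{k>i}s_k\|u_k\|\le C\e i^{2\eta-\alpha}\le C\e(n+1)^{2\eta-\alpha}.
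$$
Next, $y_i>0$. Otherwise $\<F,e_{i-1}\>=\<F,e_i\>>0$, and $d_{i-1}$ would give a larger value than $d_i$. We apply (\ref{opt}) to $F':=F+(y_i/s_i)(s_ku_k-s_iu_i)\in Q$ and obtain
$$
\ell_k(x)-\ell_i(x)\le\|s_ku_k-s_iu_i\|\,\|F\|^{p-1}\le C\e^p(n+1)^{(2\eta-\alpha)p}.
$$
By (\ref{eta}) this implies (\ref{cmp}). Enlarging the constant in $\delta$, we also have, by (\ref{eta}) and (\ref{uk}),
\begin{equation}\label{small}
\|s_ku_k\|^p\le\delta s_kk^\nu,\qquad k\ge1.
\end{equation}
We now fix $\e$ so that $\delta<\min(\sigma\alpha/8,\eta/4)$.

\smallskip
{\it Step 5. Proof of {\rm(ii)}.} The sequence $B(G_m)$ is increasing. Let $B_n$ be its value at the approximant at which the $(n+1)$th new element is chosen, if there is such an element. Thus $B_0=1$. We prove by induction on $n$ that this element is $d_{n+1}$ and that
\begin{equation}\label{Bn}
\frac{B_n}{(n+2)^\nu}\ge\frac12-\delta\sum_{k=2}^{n+1}k^{-1-\eta}\ge\frac14.
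\end{equation}
The last inequality holds because the sum is at most $1/\eta$. We will use
\begin{equation}\label{sk}
s_k-s_{k+1}\ge\alpha s_k/(k+1),
\end{equation}
which follows from $\alpha<1$.

Let $x$ be an approximant in which exactly $d_1,\dots,d_n$ have been used. Then $B(x)\ge(n+1)^\nu/4$. This is trivial for $n=0$, and for $n\ge1$ it follows from $B(x)\ge B_{n-1}$ and the induction hypothesis. For $i\ge n+2$, (\ref{lk}) and (\ref{sk}) give
$$
\ell_{n+1}(x)-\ell_i(x)\ge\sigma B(x)(s_{n+1}-s_{n+2})\ge\frac{\sigma\alpha}8s_{n+1}(n+1)^{\nu-1}.
$$
By (\ref{cmp}), no such $d_i$ is a maximizer at $x$. So the next new element is $d_{n+1}$.

For $n=0$, (\ref{Bn}) is clear. Let $n\ge1$, and let $x$ be the approximant at which $d_{n+1}$ is first chosen. Use (\ref{cmp}) with $k=n$, $i=n+1$, and divide by $(1+\sigma)s_n$. By (\ref{lk}) and (\ref{sk}),
$$
B_n-B_{n-1}\ge x_n\ge\frac{\nu B_n}{n+1}-\delta(n+1)^{\nu-1-\eta}.
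$$
Since $1-\frac\nu{n+1}\le\bigl(\frac{n+1}{n+2}\bigr)^\nu$, we get
$$
\frac{B_n}{(n+2)^\nu}\ge\frac{B_{n-1}}{(n+1)^\nu}-\delta(n+1)^{-1-\eta}.
$$
This completes the induction.

Finally, $G_m$ involves exactly $d_1,\dots,d_n$ for some $n\le m$. Test the definition of $E(G_m)$ with $s_{n+1}u_{n+1}$. By (\ref{lk}) and (\ref{small}),
$$
E(G_m)\ge\Bigl(\frac\sigma4-\delta\Bigr)s_{n+1}(n+1)^\nu\ge\frac{\sigma\e}8(n+1)^{-r}\ge\frac{\sigma\e}8(m+1)^{-r}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For (a), apply Lemma \ref{L3} with $\sigma<t$ such that $r>r(\sigma)$, and with $\beta\in(\sigma/t,1)$. By (i) and induction on $m$, only elements of $\D^+$ satisfy (\ref{weak}). So (ii) applies.

For (b), take $\sigma<1/t$ such that $r>r(\sigma)$, and $\beta\in(t\sigma,1)$. At every iteration choose a maximizer over $\D^+$. By (i) it satisfies (\ref{weak}), and (ii) applies again.
\end{proof}

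The example is not required to have bounded level sets, but these can be arranged for any given number $N$ of iterations. Restrict $E$ to the span of $e_0,\dots,e_N$, with the dictionary $\{\pm d_j\}_{j\le N}$, and add $\operatorname{dist}(x,K)^q/q$, where
$$
K:=\Bigl\{\sum_{j=0}^Nx_je_j:\ x_j\ge0,\ x_0\le1\Bigr\}.
$$
By (\ref{par}) the new modulus of smoothness is at most $2u^q/q$. The level sets are bounded, since $E$ is nonnegative and Lipschitz, and $E(x)\ge\sigma s_{N+1}\sum_{j\ge1}x_j-C$ on $K$. Values and derivatives on $K$ are unchanged, and by Step 5 the maximizers over $\D^+$ in the first $N$ iterations have index at most $N$. So the lower bounds hold for $m\le N$, with $c$ independent of $N$.

Part (a) does not cover expansions that may choose any new element satisfying (\ref{weak}). We do not determine the best exponent in that larger class.

\section{Convergence and rate of convergence of the TBGA$(t)$}

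Fix $M>0$ and put $L:=M/t$. The penalized errors before and after step $m$ are
$$
a_m':=E(G_{m-1})+\lambda_mW_{m-1}-E^*_M,\qquad a_m:=E(G_m)+\lambda_mW_m-E^*_M.
$$

\begin{Lemma}\label{L4}
As long as the TBGA$(t)$ has not stopped, $G_m\in D$ and
\begin{gather}
a_m\le a_m'-c_m\lambda_m/4,\qquad a_{m+1}'\le a_m,\label{4.1}\\
a_m'\le3L\lambda_m,\label{4.2}\\
\lambda_m<8\,\frac{\rho(E,D,2c_m)}{2c_m}.\label{4.3}
\end{gather}
\end{Lemma}
\begin{proof}
In a forward step $v_m\ge3\lambda_m/2$, and (\ref{test}) gives
$$
a_m-a_m'\le c_m(-v_m+\lambda_m/4+\lambda_m)\le-c_m\lambda_m/4.
$$
In a backward step $h_m<\lambda_m/2$, and
$$
a_m-a_m'\le c_m(h_m+\lambda_m/4-\lambda_m)\le-c_m\lambda_m/4.
$$
Also $a_{m+1}'\le a_m$, because $\lambda_{m+1}\le\lambda_m$ and $W_m\ge0$. This proves (\ref{4.1}). Consequently $E(G_m)\le a_m+E^*_M\le a_1'+E^*_M=E(0)$.

Suppose that $\lambda_m<\lambda_{m-1}$. This includes $m=1$, since $\lambda_1=v_1/2$. Then the value $2\lambda_m$ was rejected in step (2), so $h_m\ge\lambda_m$ and $v_m<3\lambda_m$. Lemma \ref{key} with $\kappa=\lambda_m$ gives (\ref{4.2}). If $\lambda_m=\lambda_{m-1}$, then (\ref{4.2}) follows by induction from $a_m'\le a_{m-1}'$.

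Suppose that $c_m<c_{m-1}$. This includes $m=1$, by the choice of $c_0$. Then (\ref{test}) fails for $c=2c_m$, and (\ref{sm}) gives $2c_m\lambda_m/4<2\rho(E,D,2c_m)$, which is (\ref{4.3}). If $c_m=c_{m-1}$, then (\ref{4.3}) follows by induction from $\lambda_m\le\lambda_{m-1}$.
\end{proof}

\begin{Theorem}\label{T4.1}
If $\rho(E,D,u)=o(u)$ as $u\to0$, then the TBGA$(t)$ satisfies $\lim_mE(G_m)=\inf_XE$.
\end{Theorem}
\begin{proof}
We may assume that the algorithm does not stop. If $\inf_m\lambda_m>0$, then $\inf_mc_m>0$ by (\ref{4.3}), and $a_m\to-\infty$ by (\ref{4.1}). This is impossible because $E$ is bounded below. So $\lambda_m\to0$, and (\ref{4.2}) gives $\limsup_mE(G_m)\le E^*_M$ for every $M$. Since $E$ is continuous and the span of $\D$ is dense, $E^*_M\to\inf_XE$ as $M\to\infty$.
\end{proof}

We turn to the rate. Call a positive function $\mu$ on $(0,\infty)$ {\it regular} if $\mu(u)/u$ is nondecreasing and $\mu(u)/u^2$ is nonincreasing. The function $\gamma u^q$ is regular. We write $\omega(u):=\mu(u)/u$, so that
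\begin{equation}\label{reg}
\omega(u)\le\omega(bu)\le b\,\omega(u),\qquad b\ge1.
\end{equation}

\begin{Theorem}\label{T4.2}
Let $\mu$ be regular and $\rho(E,D,u)\le\mu(u)$ for $u>0$. For every dictionary, every $M>0$ and every $m\ge1$, the TBGA$(t)$ satisfies
$$
E(G_m)-E^*_M\le\frac m2\,\mu\Bigl(\frac{48M}{tm}\Bigr).
$$
In particular, for $\mu(u)=\gamma u^q$,
$$
E(G_m)-E^*_M\le\frac\gamma2\Bigl(\frac{48M}t\Bigr)^qm^{1-q}.
$$
\end{Theorem}
\begin{proof}
We may assume that $m$ steps were made and that $a_m>0$. Then $a_k>0$ for all $k\le m$. The steps with a given threshold $\lambda$ are consecutive, so (\ref{4.1}) and (\ref{4.2}) give
\begin{equation}\label{level}
\sum_{k\le m:\ \lambda_k=\lambda}c_k<12L.
\end{equation}
Put $u:=48L/m$ and suppose that $\lambda_m>8\omega(u)$. Each $\lambda_k$ with $k\le m$ equals $2^j\lambda_m$ for some integer $j\ge0$. For such $k$, by (\ref{4.3}) and (\ref{reg}),
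$$
8\omega(2c_k)>2^j\lambda_m>8\cdot2^j\omega(u)\ge8\omega(2^ju).
$$
Hence $c_k>2^{j-1}u$. By (\ref{level}) there are fewer than $24L2^{-j}/u$ such indices $k$. Summing over $j$ gives $m<48L/u=m$, a contradiction. Therefore
$$
E(G_m)-E^*_M\le a_m\le3L\lambda_m\le24L\omega(u)=\frac m2\mu(u).
$$
\end{proof}

The order of this bound cannot be improved by any $m$-term method. Take $X=\ell_q^{2m}$ with the dictionary of signed coordinate vectors, and
$$
E(x):=\gamma\|x-f\|_q^q,\qquad f:=\frac M{2m}(1,\dots,1).
$$
Then $E^*_M=0$, the level sets are bounded, and $\rho(E,X,u)\le\gamma u^q$ by the scalar case of (\ref{par}). Every combination $G$ of $m$ dictionary elements has at least $m$ zero coordinates. Hence $E(G)\ge2^{-q}\gamma M^qm^{1-q}$.

Theorem \ref{T4.2} also applies to the expansion of a given element, where it raises the exponents below $1/(2p)$ quoted in the Introduction to $1/p$.

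\begin{Corollary}
Let $X$ have modulus of smoothness at most $\gamma u^q$, and let $f\in X$. The TBGA$(t)$ applied to $E(x):=\|f-x\|^q$ gives an expansion that converges to $f$. For every $M>0$ and every $f_0$ with $f_0/M\in A_1(\D)$,
$$
\|f-G_m\|\le\|f-f_0\|+48(\gamma+2)^{1/q}\,\frac Mt\,m^{-1/p}.
$$
\end{Corollary}
\begin{proof}
The space is uniformly smooth, so $E$ is Fr\'echet differentiable. By Theorems \ref{T4.1} and \ref{T4.2} it suffices to show that, for $\|y\|=1$,
$$
\tfrac12\bigl(\|z+uy\|^q+\|z-uy\|^q\bigr)-\|z\|^q\le(2\gamma+4)u^q.
$$
If $u\ge\|z\|$, the left side is at most $(2u)^q$. Otherwise we may assume by homogeneity that $\|z\|=1$ and $u<1$. Write $\|z\pm uy\|=1+b_\pm$. Then $|b_\pm|\le u$ and $b_++b_-\le2\gamma u^q$. Since $(1+b)^q\le1+qb+b^2$ for $b\ge-1$, the left side is at most $q\gamma u^q+u^2\le(2\gamma+1)u^q$.
\end{proof}

\section{The optimal rate with prescribed coefficients}

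We return to the setting of Theorem \ref{old}, in which the coefficients are fixed in advance and do not depend on $M$. Define a sequence $\C^*$ by listing {\it rounds} $n=0,1,2,\dots$. Round $n$ consists of {\it blocks} $(n,i)$, $0\le i\le n/4$, in increasing order of $i$. Block $(n,i)$ consists of $2^{n-i}$ consecutive {\it pairs} of coefficients, each coefficient being $2^{2i-n-1}$. Thus a pair has sum $2^{-(n-2i)}$, and the block has sum $2^i$. Round $n$ has fewer than $2^{n+2}$ terms. If the $m$th term $c_m^*$ lies in round $n$, then
\begin{equation}\label{round}
m<2^{n+3},\qquad c_m^*\le2^{-n/2}.
\end{equation}

Our expansion follows the path of the TBGA$(t)$, whose steps are computed as they are needed. We keep the notation $G_k,c_k,\ff_k,\lambda_k$ for that algorithm. Put $A_k:=\sum_{j=1}^kc_j$ and
$$
\Gamma(\tau):=G_{k-1}+(\tau-A_{k-1})\ff_k,\qquad A_{k-1}\le\tau\le A_k.
$$
Split each interval $[A_{k-1},A_k)$ of length greater than one into unit intervals, and leave the others as they are. Call the resulting intervals {\it cells}. Since the $c_k$ are nonincreasing powers of two, the cells have the form $[l2^{-j},(l+1)2^{-j})$ with integers $j,l\ge0$, and their lengths do not increase.

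\smallskip
{\bf The algorithm with prescribed coefficients (TBGA$(t,\C^*)$).} Start with $\tau:=0$ and $G_0^*:=0$. Before each pair of coefficients the approximant is $\Gamma(\tau)$. A pair with sum $2^{-j}$ is used as follows.

(1) If $\tau\in[A_{k-1},A_k)$ lies in a cell of length at least $2^{-j}$, use the element $\ff_k$ twice and increase $\tau$ by $2^{-j}$.

(2) Otherwise take any $g\in\D$ with $\<E'(\Gamma(\tau)),g\>\le0$, use $g$ and then $-g$, and leave $\tau$ unchanged. This includes the case when the TBGA$(t)$ has stopped and $\tau$ is the end of its path.

\smallskip
We must check that a move in (1) never crosses the end of a cell. Suppose that a block starts at the left end of a cell, of length $\ell$. Each cell of length at least $2^{-j}$ takes a whole number of moves, so no crossing occurs during this block. Either $\tau$ halts at the left end of a shorter cell or at the end of the path, or it advances by the integer $2^i$. In the last case its new value is a multiple of $\ell$, and so is not interior to any later cell. Thus the next block also starts at the left end of a cell or at the end of the path, and the claim follows by induction.

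The approximants $G_m^*$ therefore form an expansion (\ref{exp}) with coefficients $\C^*$. Its first $m$ terms require at most $m$ searches (\ref{search}). The cancelling pairs in (2) are counted in $m$.

\begin{Theorem}\label{T5}
Let $\mu$ be regular and $\rho(E,D,u)\le\mu(u)$ for $0<u\le1$. For every dictionary, every $M>0$ and every $m\ge1$, the TBGA$(t,\C^*)$ satisfies
$$
E(G_m^*)-E^*_M\le C\,m\,\mu(1/m),
$$
where $C$ depends only on upper bounds for $M/t$ and $(E(0)-E^*_M)/\mu(1)$. In particular, if $\rho(E,D,u)\le\gamma u^q$, then
$$
E(G_m^*)-E^*_M\le C\gamma\,m^{1-q}.
$$
\end{Theorem}
\begin{proof}
Put $L:=M/t$ and $\Delta:=E(0)-E^*_M$. On $[A_{k-1},A_k)$ let $a(\tau)$ be the affine function that goes from $a_k'$ to $a_k$. If the path ends at $A_k$, put $a(A_k):=E(G_k)-E^*_M\le0$. By (\ref{4.1}), $a$ is nonincreasing. It is also right-continuous, with $a(0)=\Delta$. By convexity and Lemma \ref{L4},
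\begin{equation}\label{5.2}
\Gamma(\tau)\in D,\qquad E(\Gamma(\tau))-E^*_M\le a(\tau).
\end{equation}
Moreover, on $[A_{k-1},A_k)$ we have $a(\tau)\le3L\lambda_k$, and the slope of $a$ is at most $-\lambda_k/4$.

For $j\ge0$ put $\Lambda_j:=8\omega(2^{-j})$. By (\ref{reg}), $\Lambda_{j+1}\le\Lambda_j\le2\Lambda_{j+1}$. Suppose that $a(\tau)>3L\Lambda_j$ with $\tau\in[A_{k-1},A_k)$. Then $\lambda_k>\Lambda_j$, so the slope at $\tau$ is at most $-\Lambda_j/4$. Also, (\ref{4.3}) excludes $2c_k\le2^{-j}$. As $c_k$ is a power of two, $c_k\ge2^{-j}$. These two facts show that only finitely many $k$ can occur here. Hence
$$
T_j:=\min\{\tau:\ a(\tau)\le3L\Lambda_j\}
$$
exists, and every cell that meets $[0,T_j)$ has length at least $2^{-j}$. The bounds on the slope give
\begin{equation}\label{5.3}
T_0\le\frac{4\Delta}{\Lambda_0}=\frac\Delta{2\mu(1)},\qquad
0\le T_{j+1}-T_j\le\frac{12L(\Lambda_j-\Lambda_{j+1})}{\Lambda_{j+1}}\le12L.
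\end{equation}

Let $i$ be the least positive integer with
$$
2^i\ge\frac\Delta{2\mu(1)}+24Li.
$$
Then $2^i\ge T_{2i}$ and $2^i\ge12L$. We claim that
\begin{equation}\label{5.4}
\tau\ge T_{n-2i}\quad\text{at the end of round $n$, for all $n\ge4i$}.
\end{equation}
Indeed, round $n$ contains the block $(n,i)$. In this block every pair advances $\tau$ as long as $\tau<T_{n-2i}$. So the block either ends with $\tau\ge T_{n-2i}$ or advances $\tau$ by $2^i$. For $n=4i$ this proves (\ref{5.4}), because $2^i\ge T_{2i}$. For larger $n$ it follows by induction from (\ref{5.3}) and $2^i\ge12L$.

Let the $m$th term lie in round $n$, and let $\tau$ be the position before its pair. Either $G_m^*=\Gamma(\tau')$ with $\tau'\ge\tau$, or $G_m^*=\Gamma(\tau)+c_m^*g$ with $\<E'(\Gamma(\tau)),g\>\le0$. By (\ref{5.2}), (\ref{sm}) and (\ref{round}), in both cases
\begin{equation}\label{5.5}
E(G_m^*)-E^*_M\le a(\tau)+2\mu(2^{-n/2}).
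\end{equation}
If $n>4i$, then (\ref{5.4}) and (\ref{reg}) give
$$
a(\tau)\le3L\Lambda_{n-1-2i}\le48L\,4^i\omega(2^{-n}).
$$
By regularity, $\mu(2^{-n/2})\le2^n\mu(2^{-n})=\omega(2^{-n})$. By (\ref{round}) and (\ref{reg}), $\omega(2^{-n})\le8\omega(1/m)$. Hence
$$
E(G_m^*)-E^*_M\le8(48L\,4^i+2)\,\omega(1/m).
$$
If $n\le4i$, then $m<2^{4i+3}$. Since $\mu(1)\le m\,\omega(1/m)$, inequality (\ref{5.5}) gives
$$
E(G_m^*)-E^*_M\le\Delta+2\mu(1)\le2^{4i+3}\Bigl(\frac\Delta{\mu(1)}+2\Bigr)\omega(1/m).
$$
As $\omega(1/m)=m\mu(1/m)$, the theorem is proved.
\end{proof}

\end{document}
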